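# A Short Utility Proof for Differentially Private IDF Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Private nearest neighbors classification on federated text data can be made efficient by first publishing differentially private inverse document frequencies (IDFs). Schoppmann, Gascón and Balle proposed a mechanism for this task and bounded its error using six lemmas and a gap between consecutive word probabilities. We derive their bound from one moment computation, in which the weights of the exponential mechanism cancel. The proof is self-contained, has explicit constants, and needs no gap.

## 1. Introduction

Organizations that want to classify text against their combined documents need a common feature representation. TF-IDF features are a natural choice, but their IDF factor depends on every party's data. Schoppmann, Gascón & Balle (2018), henceforth SGB, resolve this by releasing the IDFs once, with differential privacy. The parties can then compute sparse feature vectors locally.

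The accuracy of this step is guaranteed by the utility theorem of SGB, which is their Theorem 3, made formal as their Theorem 7. It is the main quantitative result of their paper and the subject of this one. Its proof combines a utility bound for the exponential mechanism, a lower-tail Chernoff bound for an order statistic, an upper-tail Chernoff bound for the rare words, and a Laplace tail bound. Together with a gap assumption, these estimates separate the frequent words from the rest. We show that this separation is unnecessary.

**Contributions.** Our proof rests on two observations.

1. The error on an unselected word is at most $\log(m+1)$ in every execution, where $m$ is the number of documents. This is already the required bound, so we need not determine which words are selected. The gap assumption and the upper-tail analysis disappear.
2. The selected words only need to have large counts. If a word is drawn with probability proportional to its weight, its expected inverse weight is the number of candidates divided by their total weight. This identity handles the randomness of the data and of the selection in one expectation. It replaces both the utility theorem for the exponential mechanism and the tail bound for the order statistic.

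The complete proof is in Appendix A.1 and uses no general results beyond the inequalities of Markov and Jensen. Appendix A.2 checks that nothing in the original statement is lost.

## 2. Private IDF Release

This section fixes the model and the mechanism, both due to SGB. All logarithms are natural.

**IDF Coefficients.** Let $\mathcal V$ be a vocabulary of $V$ words and $Z$ a dataset of $m$ documents. Write $c_v\in\{0,\dots,m\}$ for the number of documents containing $v$. The exact vector $\phi_{\rm idf}$ and the vector $\tilde\phi_{\rm idf}$ obtained from released counts $\tilde c_v$ have coordinates

$$\phi_v=1+\log\frac{m+1}{c_v+1},\qquad \tilde\phi_v=1+\log\frac{m+1}{\tilde c_v+1}.$$

In particular,

$$\|\phi_{\rm idf}\|_1\ge V,\qquad |\phi_v-\tilde\phi_v|=|\log(c_v+1)-\log(\tilde c_v+1)|. \tag{1}$$

**The Mechanism.** The output depends only on the total counts, so the division of $Z$ among the parties plays no role. Below, $\mathsf{Lap}(1/\varepsilon_0)$ has density $\frac{\varepsilon_0}{2}e^{-\varepsilon_0|x|}$.

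> **Algorithm 1** (SGB). *Input:* counts $(c_v)$, an integer $1\le L\le V$, a parameter $\varepsilon_0>0$, and a default count $c_0$.
>
> 1. Set $R=\mathcal V$.
> 2. In each round $\ell=1,\dots,L$:
>    - draw $v\in R$ with probability proportional to $e^{\varepsilon_0c_v}$ and delete it from $R$;
>    - output $\tilde c_v=c_v+\eta_v$, with fresh noise $\eta_v\sim\mathsf{Lap}(1/\varepsilon_0)$.
> 3. Output $\tilde c_v=c_0$ for the words left in $R$.

We write $s_\ell$ for the word drawn in round $\ell$, and $S=\{s_1,\dots,s_L\}$.

**Data Model.** The documents are i.i.d., and each contains $v$ with probability $p_v$. Words within a document may be arbitrarily dependent. Number the words so that $p_{v_1}\ge\dots\ge p_{v_V}$, and put $p=p_{v_L}$.

We assume $p>0$. This follows from the gap assumption of SGB, and it is necessary. If $p=0$, some selected word has count zero, and its private IDF is undefined with probability $e^{-\varepsilon_0}/2$ however large $m$ is.

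## 3. Utility Analysis

We first give the result in the asymptotic form used by SGB. The explicit version is Theorem 2 in Appendix A.1.

**Theorem 1.** *Run Algorithm 1 with $c_0=\Theta(\sqrt m)$. For all sufficiently large $m$, its output satisfies, with high probability,*

$$\frac{\|\phi_{\rm idf}-\tilde\phi_{\rm idf}\|_1}{\|\phi_{\rm idf}\|_1}\le\tilde O\left(\frac LV\,\frac1{\varepsilon_0m}+\Big(1-\frac LV\Big)\log m\right).$$

As in SGB, the notation treats $p$ as a constant and hides a logarithm of $L/\gamma$, where $\gamma$ is the failure probability.

**Sample Size.** Let $\varepsilon_0\le1$ and $g=p_{v_L}-p_{v_{L+1}}$. The original condition on $m$ and ours are, respectively,

$$m=\tilde\Omega\left(\frac{\log(LV)}{\varepsilon_0\,g^2}\right)\qquad\text{and}\qquad m\ge\frac{8\log(2LV/\gamma)}{\varepsilon_0\,p}. \tag{2}$$

Ours is the weaker requirement, since $g^2\le g\le p$, and it also allows ties. Under the Zipf law $p_{v_i}=1/i$, a factor of order $L^4$ becomes $L$.

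**Why the Gap Does Not Help.** Fix the document distribution and let $m$ grow. By the law of large numbers, each count is either zero or of order $m$ with probability tending to one. In both cases, replacing it by $c_0=\Theta(\sqrt m)$ costs $\frac12\log m+O(1)$. Knowing which words are left unselected therefore cannot improve the order of the second term.

## 4. Related work

The closest work is that of SGB. From their proof we keep the split into selected and unselected words, the facts in (1), and the treatment of Laplace noise by a union bound and the slope of the logarithm. Our first observation replaces their Lemmas 5 and 6, and our second replaces their Lemmas 2 and 3. A later version of their paper appeared as Schoppmann et al. (2020). Our numbering and comparisons refer to the 2018 manuscript, and we have not compared the proofs in the later version. We know of no other treatment of this bound.

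Regarding private selection, the building blocks are the Laplace mechanism (Dwork et al., 2006) and the exponential mechanism (McSherry & Talwar, 2007), which Bhaskar et al. (2010) combined to release frequent patterns. Gap-free guarantees for repeated selection on a *fixed* dataset are standard. See Bafna & Ullman (2017, Theorem 2.4), or Dick et al. (2026, Lemma 4.2), who argue through Gumbel noise. Such guarantees compare against the largest empirical counts, which in our setting would need a separate concentration argument.

Finally, the tools we use are old. The cancellation of weights is the harmonic mean identity of Bayesian computation (Newton & Raftery, 1994). Applying Markov's inequality to an exponential moment is the method of Chernoff (1952). Moments taken over both the sample and a randomized estimator are familiar from the analysis of Gibbs posteriors (Zhang, 2006). Our contribution is their use to shorten the analysis of Algorithm 1.

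## 5. Conclusion

The utility of private IDF release depends only on the selected words having large counts, and one expectation shows that they do. This gives a shorter proof of the bound of SGB under a weaker hypothesis. Improving its logarithmic term would require changing how the mechanism treats unselected words.

## A. Details from Section 3

### A.1. Proof of Theorem 1

We begin with the moment computation. The expectation is over both the dataset and the mechanism.

**Lemma 1.** *For every $0<\lambda\le\varepsilon_0$,*

$$\mathbb E\sum_{v\in S}e^{-\lambda c_v}\le L\,V^{\lambda/\varepsilon_0}\,e^{-mp(1-e^{-\lambda})}.$$

*Proof.* Fix $Z$, and list the words $v_1,\dots,v_L$ as $u_1,\dots,u_L$ in order of non-increasing count. Only $\ell-1$ words have been deleted before round $\ell$, so the current set $R$ contains one of $u_1,\dots,u_\ell$. Hence

$$\mathbb E\big[e^{-\varepsilon_0c_{s_\ell}}\mid Z,R\big]=\frac{|R|}{\sum_{u\in R}e^{\varepsilon_0c_u}}\le Ve^{-\varepsilon_0c_{u_\ell}}.$$

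Apply Jensen's inequality to the concave function $x^{\lambda/\varepsilon_0}$, average over $R$, and sum over $\ell$. Since the $u_\ell$ are a rearrangement of $v_1,\dots,v_L$, this gives

$$\mathbb E\Big[\sum_{v\in S}e^{-\lambda c_v}\,\Big|\,Z\Big]\le V^{\lambda/\varepsilon_0}\sum_{i=1}^Le^{-\lambda c_{v_i}}.$$

Now average over $Z$. For $i\le L$, the count $c_{v_i}$ is binomial with parameters $m$ and $p_{v_i}\ge p$, so

$$\mathbb E\,e^{-\lambda c_{v_i}}=\big(1-p_{v_i}(1-e^{-\lambda})\big)^m\le e^{-mp(1-e^{-\lambda})}.\qquad\square$$

**Theorem 2.** *Let $\varepsilon_0>0$, $\gamma\in(0,1)$ and $0\le c_0\le m$. Put*

$$\lambda=\min\{\varepsilon_0,1\},\qquad b=\log\frac{2L}{\gamma},\qquad \Delta=\frac{\log V}{\varepsilon_0}+\frac b\lambda.$$

*If $mp\ge8\Delta$, then with probability at least $1-\gamma$ all private IDFs are defined and*

$$\frac{\|\phi_{\rm idf}-\tilde\phi_{\rm idf}\|_1}{\|\phi_{\rm idf}\|_1}\le\frac LV\cdot\frac{4b}{\varepsilon_0mp}+\Big(1-\frac LV\Big)\log(m+1).$$

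*Proof.* Since $\lambda\le 1$, we have $1-e^{-\lambda}\ge\lambda/2$. By Lemma 1 and Markov's inequality, with probability at least $1-\gamma/2$,

$$\sum_{v\in S}e^{-\lambda c_v}\le\frac{2L}\gamma V^{\lambda/\varepsilon_0}e^{-\lambda mp/2}=e^{-\lambda(mp/2-\Delta)}.$$

In that case every $v\in S$ has $c_v\ge mp/2-\Delta$. Each of the $L$ noise values exceeds $b/\varepsilon_0$ in absolute value with probability $e^{-b}=\gamma/(2L)$, and $b/\varepsilon_0\le\Delta$. So with probability at least $1-\gamma$, every $v\in S$ satisfies

$$|c_v-\tilde c_v|\le\frac b{\varepsilon_0}\qquad\text{and}\qquad\min\{c_v,\tilde c_v\}\ge\frac{mp}2-2\Delta\ge\frac{mp}4.$$

The slope of $\log(x+1)$ is at most $4/(mp)$ for $x\ge mp/4$. By (1), each of the $L$ selected words thus has error at most $4b/(\varepsilon_0mp)$.

Each of the other $V-L$ words has error at most $\log(m+1)$, because $c_v$ and $c_0$ both lie in $[0,m]$. Add the errors and use $\|\phi_{\rm idf}\|_1\ge V$. $\square$

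When $c_0=\Theta(\sqrt m)$, both $c_0\le m$ and $mp\ge8\Delta$ hold for all large $m$. This proves Theorem 1.

### A.2. Comparison with the Original Statement

This subsection is not needed for the proof above. It compares Theorem 2 with Theorem 7 of SGB, which has failure probability $\gamma=\gamma_l+\gamma_e+\gamma_L+\gamma_{\bar s}<1$ and uses

$$\Delta_l=\frac{\log(L/\gamma_l)}{\varepsilon_0},\qquad T=mp-\sqrt{2m\log(L/\gamma_L)}-\frac{2\log(LV/\gamma_e)}{\varepsilon_0},\qquad c_0=\sqrt T.$$

**Hypotheses.** Their $c_0$ lies in $[0,m]$, so Theorem 2 covers it. Their condition in (2) abbreviates an explicit inequality in their Lemma 5, which it implies when $\varepsilon_0$ is bounded. (Their privacy theorem takes $\varepsilon_0\le0.9$.) For bounded $\varepsilon_0$ it also implies our hypothesis, with suitable hidden factors, because $g^2\le p$ and

$$\Delta\le\max\{1,\varepsilon_0\}\,\frac{\log(2LV/\gamma)}{\varepsilon_0}.$$

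**Constants.** Before passing to asymptotic notation, SGB bound the total error on $S$ by $L\Delta_l/(T-\Delta_l)$. This contains the same factor $1/p$ as Theorem 2. Lemma 1 also recovers this exact expression, for every $\varepsilon_0>0$ and every $m$ that makes its denominator positive.

Put $\beta=\gamma_L+\gamma_e$ and $a=\log(L/\beta)$, and choose $\lambda$ by

$$\frac1\lambda=\frac1{\varepsilon_0}+\sqrt{\frac{mp}{2a}}.$$

Then $\lambda\le\varepsilon_0$ and $\lambda\le\sqrt{2a/(mp)}$. Apply Markov's inequality as before, now using $1-e^{-\lambda}\ge\lambda-\lambda^2/2$. With probability at least $1-\beta$, every $v\in S$ satisfies

$$c_v\ge mp-\frac{mp\lambda}2-\frac a\lambda-\frac{\log V}{\varepsilon_0}\ge mp-\sqrt{2mpa}-\frac{a+\log V}{\varepsilon_0}\ge T.$$

With probability at least $1-\gamma_l$, all noise values are at most $\Delta_l$ in absolute value. The slope estimate then bounds the total error on $S$ by $L\Delta_l/(T-\Delta_l)$, with probability at least $1-\gamma$ and with no gap assumption. The unselected words again contribute at most $(V-L)\log(m+1)$.
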